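\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsfonts,amssymb,amsmath}

\def\R{{\mathbb{R}}}
\def\M{{\mathcal{M}}}
\def\D{{\mathcal{D}}}
\def\cP{{\mathcal{P}}}
\def\cB{{\mathcal{B}}}
\def\cF{{\mathcal{F}}}
\def\loynes{\theta^*}
\def\done{\hfill$\Box$\medskip}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{conjecture}{Conjecture}

\begin{document}
\title{When can Loynes' exponent be estimated exponentially well?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Loynes' exponent governs the tail of the stationary waiting time in a
single server queue. Duffy and Meyn conjectured that it has
non-parametric estimates obeying a large deviation principle whose rate
function vanishes only at the true value, and proved this for finite
state Markov chains. We show that, on any separable class of weakly
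dependent processes, the conjecture holds if and only if the exponent is
continuous with respect to relative entropy rate. For real-valued,
unbounded increments with a known bound on their dependence, we construct
a consistent estimator that obeys the full principle and whose rate
function has the smallest possible zero set. That set is a single point
exactly when the increments meet a doubly exponential tail condition.
With no bound on the dependence the conjecture is false, even for
increments in $\{-1,+1\}$.
\end{abstract}

\section{Introduction}

Let $\{X(n)\}$ be a stationary, ergodic sequence with negative mean and
put $S(n):=X(1)+\cdots+X(n)$. The waiting times of the queue driven by
these increments follow Lindley's recursion $W(n+1)=[W(n)+X(n+1)]^+$. By
a theorem of Loynes \cite{Loynes62}, their stationary law is that of
$W=\sup_{n\ge0}S(n)$. For any stationary law $P$ of the increments,
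define the scaled cumulant generating function and Loynes' exponent by
\begin{align*}
\lambda_P(\theta):=\limsup_{n\to\infty}\frac1n\log E\bigl[e^{\theta S(n)}\bigr],
\qquad
\loynes(P):=\sup\{\theta\ge0:\lambda_P(\theta)\le0\}\in[0,\infty].
\end{align*}
Under regularity conditions, Glynn and Whitt \cite{Glynn94} showed that
$x^{-1}\log P(W>x)\to-\loynes$. An estimate of $\loynes$ therefore gives a
prediction of how often long delays occur, which is the use made of it in
\cite{Duffield95A}.

Duffy and Meyn \cite{DM} asked whether such estimates can satisfy a Large
Deviation Principle (LDP) under which every error is exponentially
unlikely. They showed that they can for irreducible finite state Markov
chains that avoid the value $0$, and left open the cases of more general
dependence and of unbounded increments. We address both.
Theorem~\ref{thm:main} replaces their hypothesis by a necessary and
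sufficient condition on the class of processes under consideration.
Theorem~\ref{thm:tail} determines exactly how light the tail of unbounded,
dependent increments has to be. Theorem~\ref{thm:memory} shows that some
prior information about the dependence is indispensable.

\section{Estimating Loynes' exponent, a characterization}

An estimator is a sequence of Borel functions $\loynes(n)\in[0,\infty]$ of
$X(1),\ldots,X(n)$. We express what the observer knows by a class $\cP$ of
stationary laws. The estimator may depend on $\cP$, but not on which
member generates the data. In \cite{DM} the following is conjectured to
hold for broad classes.

\begin{conjecture}[\cite{DM}]
\label{con:1}
There is an estimator such that, for each $P\in\cP$, some good rate
function $J_P:[0,\infty]\to[0,\infty]$ satisfies
\begin{align*}
-\inf_{B^\circ}J_P\le\liminf_{n\to\infty}\frac1n\log P(\loynes(n)\in B)
\le\limsup_{n\to\infty}\frac1n\log P(\loynes(n)\in B)\le-\inf_{\bar B}J_P
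\end{align*}
for all Borel sets $B$, and $J_P(x)=0$ if and only if $x=\loynes(P)$.
\end{conjecture}

Let $\Omega:=[-\infty,\infty]^{\mathbb N}$, with shift $\sigma$, and let
$\cF_n$ be generated by the first $n$ coordinates. The set $\M$ of
stationary laws on $\Omega$ is convex and weakly compact. We write $Q_n$
for the restriction of $Q$ to $\cF_n$, $Qf$ for $\int f\,dQ$, and $H$ for
relative entropy.

Let $\D$ consist of the laws $P\in\M$ of real-valued processes for which
there are $K\ge1$ and an integer $g\ge0$ such that
\begin{align}
P(A\cap\sigma^{-n-g}B)&\le K\,P(A)P(B),\label{eq:upper}\\
P(A)P(B)&\le K\sum_{j=0}^gP(A\cap\sigma^{-n-j}B)\label{eq:lower}
\end{align}
for all $n\ge1$, $A\in\cF_n$ and Borel $B\subset\Omega$. By the monotone
class theorem, these extend from rectangles to inequalities between
measures on the product space. Each $P\in\D$ is ergodic: take $B$ invariant
in \eqref{eq:lower} and let $A$ approximate its complement. The class $\D$
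contains all $\psi$-mixing processes. It also contains all hidden Markov
processes with a finite irreducible hidden chain, whatever the period and
the emission laws.

For $P\in\D$ and $Q\in\M$ the relative entropy rate
$h(Q|P):=\lim_n n^{-1}H(Q_n|P_n)$ exists, by Lemma~\ref{lem:entropy} below.
Call $\loynes$ \emph{entropy continuous} on $\cP\subset\D$ if, for
$P,P^1,P^2,\ldots\in\cP$,
\begin{align*}
h(P^k|P)\to0\quad\text{implies}\quad\loynes(P^k)\to\loynes(P).
\end{align*}
Call $\cP$ \emph{separable} if there is a countable set
$\mathcal C\subset\D$ such that, for each $P\in\cP$ and $\epsilon>0$, some
$P'\in\mathcal C$ satisfies
\begin{align}
\label{eq:sep}
(1+\epsilon)^{-1}(1+h(Q|P))\le1+h(Q|P')\le(1+\epsilon)(1+h(Q|P))
\quad\text{for all }Q\in\M.
\end{align}

\begin{theorem}
\label{thm:main}
Let $\cP\subset\D$.
\begin{itemize}
\item[(i)] If $\cP$ is separable, then Conjecture~\ref{con:1} holds for
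$\cP$ if and only if $\loynes$ is entropy continuous on $\cP$.
\item[(ii)] Whether or not $\cP$ is separable, entropy continuity is
necessary, and continuity of $\loynes$ on $\cP$ in the weak topology is
sufficient.
\end{itemize}
\end{theorem}

The constants $K$ and $g$ need not be known, or bounded over $\cP$.
Condition \eqref{eq:sep} holds whenever
$e^{-\epsilon n}P_n\le P'_n\le e^{\epsilon n}P_n$ for large $n$.
Approximating a transition matrix by rational ones with the same zeros, we
see that \emph{every} class of functions of finite irreducible Markov
chains, with values in a given countable set, is separable. So is every
class of finite order Markov chains on a given compact interval with
continuous positive transition densities. In the examples at the end of
the paper we recover \cite[Theorem 3]{DM}, with the value $0$ now allowed,
and verify the conjecture for hidden Markov and $\psi$-mixing classes.

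\medskip
{\bf Earlier estimation schemes and related results.}
Three lines of work bear on Theorem~\ref{thm:main}.

(I) The plug-in estimator of \cite{Duffield95A} was shown by Duffy and
Metcalfe \cite{Duffy05} to satisfy the LDP for bounded, mixing block sums
that stay away from the origin. The block length is fixed, so the estimator
targets $\loynes$ when the blocks are independent \cite[Theorem 2]{DM}, but
not in general. Duffy and Williamson \cite[Theorem 3.2]{DW} proved its LDP
for every i.i.d.\ law on $\R$, and pointed out that the underlying rate
function can have more than one zero. Theirs is the closest earlier work.
Henkes, van Parys and Zwart \cite{HPZ} study the related choice of a capital
buffer from i.i.d.\ data. They note the harm done by a small unseen mass far
in the tail, and exclude it with an exponential moment bound. Both of these
ideas have counterparts below.

(II) Topological criteria for the existence of consistent tests are given
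in \cite{DP,Ermakov,Ryabko}. They do not provide a rate function with
matching upper and lower bounds. Our necessity arguments use Bahadur's
change of measure \cite{Bahadur}.

(III) Conditions like \eqref{eq:upper} and \eqref{eq:lower} are known to
give the LDP for the empirical process \cite{BD,Pfister,CJPS}, and
Lemmas~\ref{lem:entropy} and~\ref{lem:glue} adapt the block arguments of
that literature. The contraction principle does not then give
Theorem~\ref{thm:main}, because $\loynes$ need have no continuous extension
from $\cP$ to $\M$. We instead apply a slowly changing functional to the
empirical process, and obtain the LDP lower bound from the convexity of
$h$.

\medskip
{\bf A general estimation scheme.}
Choose continuous, $\cF_i$-measurable functions $f_i:\Omega\to[0,1]$ whose
span is dense in $C(\Omega)$, and metrize $\M$ by
$d(Q,Q'):=\sum_{i\ge1}2^{-i}|Qf_i-Q'f_i|$. Let $L_n\in\M$ be the uniform
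law on the $n$ shifts of the periodic extension of $X(1),\ldots,X(n)$. Then
\begin{align}
\label{eq:periodic}
\Bigl|L_nf_i-\frac1n\sum_{t=0}^{n-1}f_i\circ\sigma^t\Bigr|\le\frac in .
\end{align}
Fix $P\in\D$ and define the entropy balls
$\cB_c=\cB_c(P):=\{Q\in\M:h(Q|P)\le c\}$.

\begin{lemma}
\label{lem:entropy}
For every $Q\in\M$ the limit $h(Q|P)$ exists, and
\begin{align}
\label{eq:sup}
h(Q|P)=\sup_{\ell\ge1}\frac{H(Q_\ell|P_\ell)-\log K}{\ell+g}.
\end{align}
The sets $\cB_c$ are compact and convex, and shrink to $\{P\}$ as
$c\downarrow0$. If $G^n$ are laws on $\Omega$ and $E_{G^n}L_n\to Q$ along
a subsequence, then $h(Q|P)\le\liminf n^{-1}H(G^n_n|P_n)$ along that
subsequence.
\end{lemma}

To prove this, denote the supremum in \eqref{eq:sup} by $\tilde h$. Let
$f$ be continuous and $\cF_\ell$-measurable with $Pe^f=1$. Put $p:=\ell+g$,
$N:=\lfloor n/p\rfloor-1$ and $F:=p^{-1}\sum_{t=0}^{Np-1}f\circ\sigma^t$,
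which is $\cF_n$-measurable. Split the sum according to $t$ modulo $p$.
H\"older's inequality and \eqref{eq:upper} give $Pe^F\le K^N$, so the
Donsker--Varadhan variational formula for $H$ gives
$G^nF\le H(G^n_n|P_n)+N\log K$. As $n^{-1}G^nF\to Qf/p$,
\begin{align*}
(Qf-\log K)/p\le\liminf n^{-1}H(G^n_n|P_n).
\end{align*}
The supremum of the left side over $f$ and $\ell$ is $\tilde h$. Taking
$G^n=Q$ gives $\tilde h\le\liminf n^{-1}H(Q_n|P_n)$, while
$\limsup n^{-1}H(Q_n|P_n)\le\tilde h$ by definition. This proves the first
and last assertions. By \eqref{eq:sup}, $h(\cdot|P)$ is convex and lower
semi-continuous. If $h(Q|P)=0$, then
$H(Q|P)=\sup_\ell H(Q_\ell|P_\ell)\le\log K$. Hence $Q\ll P$, and $Q=P$
because $P$ is ergodic. \done

\begin{lemma}
\label{lem:glue}
There is $C=C(K,g)$ with the following property. For $m\le n$,
$k:=\lceil n/m\rceil$ and any law $R$ on $\cF_m$ with $H(R|P_m)<\infty$,
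some law $G$ on $\Omega$ satisfies
\begin{align*}
H(G|P)\le k\bigl(H(R|P_m)+C\bigr),\qquad
E_G\,d(L_n,E_RL_m)\le C\bigl(m^{-1}+k^{-1/2}\bigr).
\end{align*}
\end{lemma}

For the proof, given $j\in\{0,\ldots,g\}^{k-1}$ and $x\in\Omega$, let
$\pi(j,x)=(w_1,\ldots,w_k)$ be the $k$ words of length $m$ read from the
start of $x$, skipping $j_t$ symbols between $w_t$ and $w_{t+1}$. Let $\nu$
be the product of the uniform law of $j$ with $P$. Iterating
\eqref{eq:lower} gives $P_m^{\otimes k}\le(K(g+1))^{k-1}\,\nu\pi^{-1}$.
Let $\nu'$ have density $(dR^{\otimes k}/d(\nu\pi^{-1}))\circ\pi$ with
respect to $\nu$, and let $G$ be the law of $x$ under $\nu'$. Then
\begin{align*}
H(G|P)\le H(\nu'|\nu)=H(R^{\otimes k}|\nu\pi^{-1})
\le kH(R|P_m)+k\log(K(g+1)).
\end{align*}
The words and gaps together occupy between $n$ and $n+m+kg$ places.
Counting the places that are in a gap, within $i$ of the end of a word, or
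beyond $n-i$, we obtain
\begin{align*}
\Bigl|L_n(x)f_i-\frac1k\sum_{t=1}^kL_m(w_t)f_i\Bigr|
\le\frac{2(i+g)}m+\frac2k .
\end{align*}
Under $\nu'$ the words are i.i.d.\ with law $R$, so the average over $t$ is
within $k^{-1/2}$ of $E_RL_mf_i$ in $L^1$. Multiply by $2^{-i}$ and sum
over $i$. \done

The next result is a form of the LDP for $\{L_n\}$ in which the resolution
tends to zero at a rate that does not depend on $P$. This is what allows
one estimator to serve a whole class.

\begin{proposition}
\label{prop:ldp}
Let $\delta_n:=n^{-1/5}$. For every $P\in\D$ and $c>0$,
\begin{align}
\limsup_{n\to\infty}\frac1n\log P\bigl(d(L_n,\cB_c)>\delta_n\bigr)&\le-c,
\label{eq:ub}\\
\liminf_{n\to\infty}\frac1n\log\inf_{Q\in\cB_c}
P\bigl(d(L_n,Q)\le\delta_n\bigr)&\ge-c.\label{eq:lb}
\end{align}
\end{proposition}

We prove \eqref{eq:ub} with $m$ as the sample size. Discretizing the first
$O(\log m)$ of the numbers $Qf_i$ partitions $\M$ into $e^{O(\log^2m)}$
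Borel cells of diameter at most $\delta_m/2$. The cells $\Gamma$ with
$P(L_m\in\Gamma)<e^{C-cm}$ have total probability at most $e^{-cm+o(m)}$.
For any other cell, let $R$ be $P_m$ conditioned on $\{L_m\in\Gamma\}$, so
that $H(R|P_m)\le cm-C$. Apply Lemma~\ref{lem:glue} with $m$ fixed and
$n\to\infty$, and let $Q$ be a limit point of $E_GL_n$. Then $Q\in\cB_c$
by Lemma~\ref{lem:entropy}, and $d(Q,E_RL_m)\le C/m$. By convexity of $d$,
each point of $\Gamma$ is within $\delta_m/2$ of $E_RL_m$. For large $m$ it
is therefore within $\delta_m$ of $\cB_c$.

For \eqref{eq:lb}, apply Lemma~\ref{lem:glue} with
$m=\lfloor\sqrt n\rfloor$ and $R=Q_m$. By \eqref{eq:sup} and
\eqref{eq:periodic}, uniformly in $Q\in\cB_c$,
\begin{align*}
H(G|P)\le nc+O(\sqrt n),\qquad E_G\,d(L_n,Q)=O(n^{-1/4}).
\end{align*}
Thus $A:=\{d(L_n,Q)\le\delta_n\}$ has $G(A)\to1$ uniformly. It remains to
use the inequality
\begin{align}
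\label{eq:change}
G(A)\log(1/P(A))\le H(G|P)+\log2,
\end{align}
which holds for any two laws and any event. \done

Whenever we take distances or convex combinations of values of the
exponent, we identify $[0,\infty]$ with $[0,1]$ by $x\mapsto x/(1+x)$. Given
Lipschitz functions $T_k:\M\to[0,1]$, choose $k(n)\to\infty$ so slowly that
$\delta_n\,\mathrm{Lip}(T_{k(n)})\to0$, and set
\begin{align}
\label{eq:scheme}
\loynes(n):=T_{k(n)}(L_n).
\end{align}
Because $\cB_c$ is compact and convex, $T_k(\cB_c)$ is an interval
$[a_k(c),b_k(c)]$.

\begin{proposition}
\label{prop:scheme}
(i) Suppose that $P\in\D$ and that, whenever $0<c<c'$,
\begin{align}
\label{eq:nested}
\limsup_ka_k(c')\le\liminf_ka_k(c),\qquad
\limsup_kb_k(c)\le\liminf_kb_k(c').
\end{align}
Put $I(c):=[\liminf_ka_k(c),\limsup_kb_k(c)]$. Then the estimator
\eqref{eq:scheme} satisfies the LDP under $P$ with the good rate function
$J_P(x):=\inf\{c>0:x\in I(c)\}$.

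(ii) Let $T:\M\to[0,1]$ be upper semi-continuous, and take
\begin{align*}
T_k(Q):=\sup_{Q'\in\M}\bigl(T(Q')-k\,d(Q,Q')\bigr),\qquad
k(n):=\lceil\log(n+1)\rceil.
\end{align*}
Then (i) applies to every $P\in\D$, with
$I(c)=[\inf_{\cB_c}T,\max_{\cB_c}T]$. The zero set of $J_P$ is
$[\lim_{c\downarrow0}\inf_{\cB_c}T,\;T(P)]$.
\end{proposition}

To see (i), note that $I(c)$ increases with $c$, so
$\{J_P\le c\}=\bigcap_{c'>c}I(c')$ is compact. Let $F$ be closed and
$0<c<\inf_FJ_P$. Then $F$ is at positive distance from $I(c)$. For large
$n$, $d(L_n,\cB_c)\le\delta_n$ therefore implies $\loynes(n)\notin F$, and
\eqref{eq:ub} gives the upper bound. Now let $J_P(x)<c'$, so that
$x\in I(c)$ for some $c<c'$. By \eqref{eq:nested}, the distance from $x$ to
the interval $T_k(\cB_{c'})$ tends to zero. Choose $Q^n\in\cB_{c'}$ with
$T_{k(n)}(Q^n)\to x$. For large $n$, $d(L_n,Q^n)\le\delta_n$ places
$\loynes(n)$ in any given neighborhood of $x$, and \eqref{eq:lb} gives the
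lower bound.

In (ii), $T_k$ is $k$-Lipschitz and decreases pointwise to $T$. Hence
$a_k(c)\downarrow\inf_{\cB_c}T$ and, by compactness,
$b_k(c)\downarrow\max_{\cB_c}T$, which gives \eqref{eq:nested}. Finally,
$\max_{\cB_c}T\downarrow T(P)$ as $c\downarrow0$ by upper
semi-continuity. \done

{\bf Proof of Theorem \ref{thm:main}.}
We begin with necessity. If an estimator converges in probability to
$\loynes(P')$ under $P'$, then \eqref{eq:change}, applied to $P'_n$ and
$P_n$, gives Bahadur's bound
\begin{align}
\label{eq:bahadur}
\liminf_{n\to\infty}\frac1n\log P(\loynes(n)\in O)\ge-h(P'|P)
\quad\text{for every open }O\ni\loynes(P').
\end{align}
An estimator as in Conjecture~\ref{con:1} converges in this way under each
$P'\in\cP$. The LDP upper bound and lower semi-continuity then give
$J_P(\loynes(P'))\le h(P'|P)$. If $h(P^k|P)\to0$, every limit point of
$\loynes(P^k)$ is consequently a zero of $J_P$, and so equals $\loynes(P)$.

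Next suppose that $\loynes$ is weakly continuous on $\cP$, and define the
minimum distance functional
\begin{align*}
T(Q):=\lim_{\eta\downarrow0}\
\sup\{\loynes(P'):P'\in\cP,\ d(Q,P')<d(Q,\cP)+\eta\}.
\end{align*}
If $d(Q,Q')<\eta/3$, every $P'$ admitted for $(Q',\eta/3)$ is admitted for
$(Q,\eta)$. Thus $T$ is upper semi-continuous. If $P\in\cP$ and
$d(Q,P)<\eta$, every $P'$ admitted for $(Q,\eta)$ is within $3\eta$ of $P$.
Thus $T$ is continuous at $P$, with $T(P)=\loynes(P)$.
Proposition~\ref{prop:scheme}(ii) now gives the conjecture.

Finally, suppose that $\cP$ is separable and $\loynes$ is entropy
continuous on it. Let $\mathcal E$ be the countable family of compact sets
$\cB_r(P')$ with $P'\in\mathcal C$ and $r>0$ rational. For $P\in\cP$ and
$0<c<c'$,
\begin{align}
\label{eq:sandwich}
\cB_c(P)\subset F\subset\cB_{c'}(P)\quad\text{for some }F\in\mathcal E.
\end{align}
Indeed, in \eqref{eq:sep} it is enough to choose $\epsilon$ and $r$ with
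$(1+\epsilon)(1+c)\le1+r\le(1+c')/(1+\epsilon)$. We construct the $T_k$ in
three steps.

\emph{Step 1: a fixed accuracy.} Fix $s\ge1$. List as $F_1,F_2,\ldots$,
with repetitions if need be, those $F\in\mathcal E$ for which $F\cap\cP$ is
non-empty and $\loynes$ varies by at most $2^{-s}$ on $F\cap\cP$. Pick
$q_i\in\loynes(F_i\cap\cP)$ and put
\begin{align*}
u_{i,k}(Q):=[1-k\,d(Q,F_i)]^+,\qquad
V_{s,k}:=\sum_{i=1}^kq_i\,u_{i,k}\prod_{j<i}(1-u_{j,k}).
\end{align*}
This is a Lipschitz, $[0,1]$-valued version of the rule that reports $q_i$
for the first $F_i$ containing $Q$. We claim that for each $P\in\cP$ there
is $c>0$ such that
\begin{align}
\label{eq:accuracy}
|V_{s,k}-\loynes(P)|\le2^{-s}\quad\text{on }\cB_c(P),
\text{ for all large }k.
\end{align}
By entropy continuity and \eqref{eq:sandwich}, some listed set $F_i$
contains $\cB_c(P)$ for small $c$, and there $u_{i,k}=1$. The finitely many
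$F_j$ with $j<i$ and $P\notin F_j$ are at positive distance from $P$. For
these, $u_{j,k}=0$ on $\cB_c(P)$ when $c$ is small and $k$ is large. On
$\cB_c(P)$, then, $V_{s,k}$ is a convex combination of numbers $q_j$ with
$P\in F_j$. Each of these is within $2^{-s}$ of $\loynes(P)$, which proves
\eqref{eq:accuracy}.

\emph{Step 2: all accuracies at once.} We let coarse estimates overrule
fine ones, in the spirit of Lepski's method \cite{Lepski}. Let $p_s$ be the
nearest point projection onto $[V_{s,k}(Q)-2^{-s},V_{s,k}(Q)+2^{-s}]$, and set
\begin{align*}
T_k(Q):=p_1\circ p_2\circ\cdots\circ p_k(0)\in[0,1].
\end{align*}
This is obtained from Lipschitz functions by finitely many maxima and
minima, so it is Lipschitz. Fix $P\in\cP$ and $s$. For small $c$, large $k$
and $Q\in\cB_c(P)$, the first $s$ intervals all contain $\loynes(P)$, by
\eqref{eq:accuracy}. The range of $p_s$ is then within $2^{1-s}$ of
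$\loynes(P)$, and $p_1,\ldots,p_{s-1}$ are $1$-Lipschitz and fix
$\loynes(P)$. Hence
\begin{align}
\label{eq:zero}
\lim_{c\downarrow0}\ \limsup_{k\to\infty}\
\max_{\cB_c(P)}|T_k-\loynes(P)|=0 .
\end{align}

\emph{Step 3: existence of the rate function.} By a diagonal argument, pass
to a subsequence of $\{T_k\}$ along which $\min_FT_k$ and $\max_FT_k$
converge for every $F\in\mathcal E$. By \eqref{eq:sandwich}, this one
subsequence satisfies \eqref{eq:nested} for every $P\in\cP$.
Proposition~\ref{prop:scheme}(i) gives the LDP. By \eqref{eq:zero}, the
zero set $\bigcap_{c>0}I(c)$ of $J_P$ is $\{\loynes(P)\}$. \done

{\bf Unbounded increments.}
For $K\ge1$, let $\Psi_K$ consist of the laws $P\in\D$ that have
$E[X(1)]\in[-\infty,0)$ and satisfy \eqref{eq:upper} and \eqref{eq:lower}
with this $K$ and with $g=0$. Thus $\Psi_1$ is the class of all i.i.d.\
laws with negative mean. Subject to the drift condition, $\Psi_K$ contains
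every function of a general state space Markov chain whose transition
density with respect to its stationary law lies in $[1/K,K]$. No
exponential moment is assumed. Writing $X$ for $X(1)$, define
\begin{align*}
\tau(P):=\sup\bigl\{\theta\ge0:E\bigl[\exp(e^{\theta X})\bigr]<\infty\bigr\},
\qquad
Z(P):=\bigl[\min(\tau(P),\loynes(P)),\ \loynes(P)\bigr].
\end{align*}

\begin{theorem}
\label{thm:tail}
Fix $K\ge1$.
\begin{itemize}
\item[(i)] There is an estimator that, under every $P\in\Psi_K$, converges
almost surely to $\loynes(P)$ and satisfies the LDP with a good rate
function whose zero set is $Z(P)$.
\item[(ii)] If an estimator converges in probability to Loynes' exponent
under every law in $\Psi_K$, then $n^{-1}\log P(\loynes(n)\in O)\to0$ for
every $P\in\Psi_K$ and every open $O$ that meets $Z(P)$.
\end{itemize}
\end{theorem}

In particular, Conjecture~\ref{con:1} holds for
$\{P\in\Psi_K:\tau(P)\ge\loynes(P)\}$, and no estimator that is consistent
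on $\Psi_K$ has a rate function with a unique zero at any other member.
Increments that are bounded above have $\tau=\infty$. The bound need not be
known, and the gap at the origin required in \cite[Theorem 2]{DM} is not
needed.

Exponential and Gaussian tails have $\tau=0$. For the $D/M/1$ queue
simulated in \cite{DM}, no estimator that is consistent for all stable
i.i.d.\ inputs can therefore make underestimation exponentially unlikely.
This does not conflict with those simulations, which recorded the
frequency of overestimates.

The proof starts from two facts about $P\in\Psi_K$. With
$\Lambda_m:=\log E[e^{\theta S(m)}]$, the sequence $\Lambda_m+\log K$ is
subadditive and $\Lambda_m-\log K$ is superadditive. So, first,
\begin{align}
\label{eq:mgf}
K^{-1}e^{m\lambda_P(\theta)}\le E\bigl[e^{\theta S(m)}\bigr]
\le Ke^{m\lambda_P(\theta)}\qquad(m\ge1,\ \theta\ge0),
\end{align}
where all three terms may be infinite. Second,
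\begin{align}
\label{eq:sign}
\lambda_P<0\text{ on }(0,\loynes(P)),\qquad
\lambda_P>0\text{ on }(\loynes(P),\infty).
\end{align}
Only the negativity needs proof. If it failed, convexity would force
$\lambda_P=0$ on $[0,\loynes(P))$. For fixed $t>0$ and large $m$,
\eqref{eq:mgf} would give $E[e^{tS(m)/m}]\ge1/K$ and
$E[e^{2tS(m)/m}]\le K$. The ergodic theorem and uniform integrability would
then give $e^{tE[X]}\ge1/K$ for all $t>0$, which is impossible.

\emph{The estimator.} Enumerate the triples $(\theta_i,m_i,r_i)$ consisting
of a positive rational and two positive integers. Omitting the subscripts
on the right, define for $Q\in\M$
\begin{align*}
\phi_i(Q)&:=Q\Bigl(\prod_{t=1}^me^{\theta\min(X(t),r)}\Bigr),\\
\Phi_i(Q)&:=\phi_i(Q)+mK^m\,Q\bigl([e^{\theta X}-e^{\theta r}]^+\bigr)
\bigl(1+Qe^{\theta X}\bigr)^m .
\end{align*}
The function $\phi_i$ is continuous and $\Phi_i$ is lower semi-continuous.
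For $P\in\Psi_K$ we have $P_m\le K^mP_1^{\otimes m}$. Together with the
inequality $\prod a_t-\prod b_t\le\sum_t(a_t-b_t)\prod_{s\ne t}a_s$ for
$a_t\ge b_t\ge0$, this gives
\begin{align*}
\phi_i(P)\le E\bigl[e^{\theta S(m)}\bigr]\le\Phi_i(P).
\end{align*}
As $r\to\infty$ the lower bound converges to the middle term, and so does
the upper bound if that term is finite. Consider the closed sets
$A_i:=\{\Phi_i\le1/K\}$ and the open sets $O_i:=\{\phi_i>K\}$. For
$P\in\Psi_K$, \eqref{eq:mgf} shows that $P\in A_i$ implies
$\lambda_P(\theta_i)\le0$, and that $P\in O_i$ implies
$\lambda_P(\theta_i)>0$. For a general $Q$ these two kinds of evidence can
conflict, and we give priority to the smaller index:
\begin{align*}
T(Q):=\inf\Bigl\{\theta_i:\ Q\in O_i\setminus
\bigcup_{j<i,\ \theta_j\ge\theta_i}A_j\Bigr\},\qquad\inf\emptyset:=\infty.
\end{align*}
Each set $\{T<x\}$ is a union of open sets, so $T$ is upper
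semi-continuous. We use the estimator that
Proposition~\ref{prop:scheme}(ii) associates with $T$. It satisfies the LDP.

Let $P\in\Psi_K$. If $P\in O_i$, then $\lambda_P>0$ on $[\theta_i,\infty)$,
so $\theta_i\ge\loynes(P)$ and $P$ lies in no $A_j$ with
$\theta_j\ge\theta_i$. Conversely, for each rational $\theta>\loynes(P)$,
\eqref{eq:mgf} provides $i$ with $\theta_i=\theta$ and $P\in O_i$. Hence
$T(P)=\loynes(P)$.

\emph{The zero set.} Let $0<\theta<\theta'<\min(\tau(P),\loynes(P))$ with
$\theta$ rational. By \eqref{eq:mgf} and \eqref{eq:sign} there is $j$ with
$\theta_j=\theta$ and $\Phi_j(P)<1/K$. For $Q\in\cB_1(P)$, the variational
formula and \eqref{eq:sup} give
\begin{align*}
Qe^{\theta'X}\le H(Q_1|P_1)+\log E\bigl[\exp(e^{\theta'X})\bigr]
\le1+\log K+\log E\bigl[\exp(e^{\theta'X})\bigr]<\infty.
\end{align*}
So $e^{\theta X}$ is uniformly integrable over $\cB_1(P)$, and $\Phi_j$ is
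continuous on that set. It follows that $\cB_c(P)\subset A_j$ for small
$c$. This removes from the definition of $T$ on $\cB_c(P)$ every $i>j$ with
$\theta_i\le\theta$. Each of the finitely many $i\le j$ with
$\theta_i\le\theta$ has $\phi_i(P)\le Ke^{m_i\lambda_P(\theta_i)}<K$, so
$O_i$ misses $\cB_c(P)$ for small $c$. Thus $T\ge\theta$ on $\cB_c(P)$. By
Proposition~\ref{prop:scheme}(ii), the zero set of $J_P$ is contained in
$Z(P)$. Equality will follow from consistency and part (ii).

\emph{Consistency.} We have
$|\loynes(n)-T_{k(n)}(P)|\le k(n)\,d(L_n,P)$ and $T_k(P)\to\loynes(P)$, so
it suffices to show that $d(L_n,P)\log n\to0$ almost surely. Let
$U:=\sum_{t=0}^{n-1}(f_i\circ\sigma^t-Pf_i)$, $V:=U\circ\sigma^{n+i}$ and
$v_n:=\|U\|_2$. By \eqref{eq:lower}, $E[(U-V)^2]\ge2v_n^2/K$, and so
$E[(U+V)^2]\le(4-2/K)v_n^2$. Hence
\begin{align*}
v_{2n}\le2^\gamma v_n+2i,\qquad\text{where }
2^\gamma:=\sqrt{4-2/K}\in[\sqrt2,2).
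\end{align*}
Iterating, and using the binary expansion of $n$, gives
$v_n=O(in^\gamma)$ with a constant that depends only on $K$. Therefore
$E[d(L_n,P)]=O(n^{\gamma-1})$. Take $n_j:=j^a$ with an integer
$a>2/(1-\gamma)$. Then $\sum_jd(L_{n_j},P)\log n_j$ has finite mean, so its
terms tend to zero almost surely. For $n_j\le n\le n_{j+1}$,
\eqref{eq:periodic} gives $d(L_n,L_{n_j})=O(1/j)$, which completes the
argument.

\emph{Part (ii).} If $\tau(P)\ge\loynes(P)$, the assertion follows from
consistency. Otherwise fix $\tau(P)<y<x<\loynes(P)$ with $x\in O$. By
\eqref{eq:bahadur}, it suffices to find $P^r\in\Psi_K$ with $h(P^r|P)\to0$
and $\loynes(P^r)\to x$. Infinitely many positive integers $r$ satisfy
\begin{align*}
p_r:=P(r\le X<r+1)\ge\exp(-e^{yr}),
\end{align*}
since otherwise $\tau(P)\ge y$. For such $r$, let $\mu_r$ be the law of $X$
given $r\le X<r+1$. Form $P^r$ from $P$ by replacing each increment,
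independently with probability $\epsilon:=e^{-xr}$, by a fresh sample from
$\mu_r$. Conditioning on the original increments shows that
\eqref{eq:upper} and \eqref{eq:lower} persist with the same constants. The
mean is negative for large $r$, so $P^r\in\Psi_K$.

Suppose that $D\subset\{1,\ldots,n\}$ is the set of replaced positions. The
other positions form at most $|D|+1$ runs. Using \eqref{eq:upper} at most
$|D|$ times to separate the runs, then $\mu_r\le P_1/p_r$, and then
\eqref{eq:lower} at most $2|D|$ times, we see that the conditional law of
the first $n$ increments is at most $(K^3/p_r)^{|D|}P_n$. By convexity of
relative entropy,
\begin{align*}
h(P^r|P)\le\epsilon\log(K^3/p_r)\le e^{-xr}(3\log K+e^{yr})\to0 .
\end{align*}
If $\theta>x$, then $P^re^{\theta X}\ge e^{(\theta-x)r}\to\infty$, so
$\lambda_{P^r}(\theta)>0$ eventually, by \eqref{eq:mgf}. If $0<\theta<x$,
choose $m$ with $E[e^{\theta S(m)}]<1/K$. Since
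$\prod_{t\le m}(1+e^{\theta X(t)})$ is $P$-integrable, dominated
convergence gives
\begin{align*}
P^re^{\theta S(m)}\le
E\Bigl[\prod_{t=1}^m\bigl(e^{\theta X(t)}+\epsilon e^{\theta(r+1)}\bigr)\Bigr]
\to E\bigl[e^{\theta S(m)}\bigr],
\end{align*}
so $\lambda_{P^r}(\theta)<0$ eventually. Hence $\loynes(P^r)\to x$. \done

{\bf Unknown memory.}
The estimator of Theorem~\ref{thm:tail} uses the value of $K$. Some
information of this kind is necessary, even for bounded increments. Let
$\mathcal K$ be the class of stationary Markov chains on $\{-1,+1\}$, of
any finite order, with negative mean and all transition probabilities
positive. Each of them lies in some $\Psi_K$.

\begin{theorem}
\label{thm:memory}
If an estimator converges in probability to Loynes' exponent under every
law in $\mathcal K$, then under every $P\in\mathcal K$ it satisfies the LDP
with the rate function that is identically zero on $[0,\infty]$. In
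particular, Conjecture~\ref{con:1} fails for every class that contains
$\mathcal K$.
\end{theorem}

There is a related obstruction in Markov order estimation \cite{FLN}, where
it concerns overestimation. Here errors in both directions, and of every
size, are affected.

For the proof, fix $P\in\mathcal K\cap\Psi_K$ and $x\in(0,\infty)$, and let
$c>0$ be so small that every law in $\cB_c(P)$ has negative mean. By
\eqref{eq:bahadur}, it suffices to find a member of
$\mathcal K\cap\cB_c(P)$ whose exponent is $x$.

We first raise the exponent above $x$ by penalizing long windows with a
non-negative sum. Choose $\ell$ with $P(S(\ell)<0)\ge1/2$ and
$\ell^{-1}\log(2K)\le c/2$. Choose $m\ge\ell(2\ell+3)$, no smaller than the
order of $P$. In a concatenation of words of length $\ell$ with negative
sums, every window of length $m$ then has a negative sum. View $P$ as a
first order chain on words of length $m$. For $z\in[0,1]$, form
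$\Pi_{z,\theta}$ from its transition matrix by multiplying each entry that
leads into a word $w$ by $e^{\theta w_m}$, and also by $z$ if $w$ has a
non-negative sum. The spectral radius $\rho(z,\theta)$ of this matrix is
continuous.

By \eqref{eq:lower}, the first $N$ blocks of length $\ell$ all have
negative sums with probability at least $(2K)^{-N}$. Hence
$\rho(0,0)\ge(2K)^{-1/\ell}\ge e^{-c/2}$. When $z=0$, any $m$ steps of
non-zero weight append a word with sum at most $-1$. Thus
$\Pi_{0,x}^m\le e^{-x}\Pi_{0,0}^m$ entrywise, and $\rho(0,x)<\rho(0,0)$.
Fix $z>0$ with $\rho(z,x)<\rho(z,0)$. Let $v$ be a positive right Perron
vector of $\Pi_{z,0}$, and let $P'$ be the stationary chain of order $m$
with transition probabilities
\begin{align*}
\frac{\Pi_{z,0}(w,w')\,v(w')}{\rho(z,0)\,v(w)}.
\end{align*}
Both symbols have positive probability after every word. The factors $v$
telescope along paths, so
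\begin{align*}
\lambda_{P'}(x)=\log\frac{\rho(z,x)}{\rho(z,0)}<0,\qquad
h(P'|P)=P'(S(m)\ge0)\log z-\log\rho(z,0)\le\frac c2 .
\end{align*}

We now lower the exponent to $x$ by adding rare, long runs of $+1$. Let
$\delta_+$ be the point mass at $(+1,+1,\ldots)$, and choose
$\epsilon_0\in(0,1)$ with $\epsilon_0h(\delta_+|P)\le c/2$. For $N\ge m$ and
$\epsilon\in[0,\epsilon_0]$, let $P^\epsilon$ be the stationary chain of
order $N$ that agrees with $(1-\epsilon)P'+\epsilon\delta_+$ on
$\cF_{N+1}$. Among chains of order $N$, $h(\cdot|P)$ is a convex function of
the restriction to $\cF_{N+1}$, by the log-sum inequality. So
$h(P^\epsilon|P)\le c$ and $P^\epsilon\in\mathcal K$.

Under $P^{\epsilon_0}$, the probability $q_N$ that $N$ consecutive symbols
$+1$ are followed by another is at least
$\epsilon_0/(\epsilon_0+P'(S(N)=N))$, which tends to $1$. Fix $N$ so large
that $\lambda_{P^{\epsilon_0}}(x)\ge x+\log q_N>0$. Now $P^0=P'$, and
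$\lambda_{P^\epsilon}(x)$ is continuous in $\epsilon$, being the logarithm
of a spectral radius. Some $\epsilon$ therefore has
$\lambda_{P^\epsilon}(x)=0$, and then $\loynes(P^\epsilon)=x$ by
\eqref{eq:sign}. \done

{\bf Examples.}
Conjecture~\ref{con:1} holds for each of the following four classes. We use
repeatedly that \eqref{eq:sign} for $P$, together with pointwise convergence
of $\lambda_{P^k}$ to $\lambda_P$, implies $\loynes(P^k)\to\loynes(P)$.

(a) \emph{All irreducible first order Markov chains whose state space is a
finite subset of a given countable subset of $\R$.} This class is
separable. If $h(P^k|P)\to0$, then by Lemma~\ref{lem:entropy} $P^k\to P$,
and $P^k$ eventually uses only the transitions of $P$. So eventually the
two chains have the same graph, the transition matrices converge, and
$\lambda_{P^k}\to\lambda_P$. The function $\lambda_P$ is convex and
analytic, so it satisfies \eqref{eq:sign} unless it vanishes identically.
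That happens exactly when every cycle of the graph has sum zero, and then
$\loynes(P^k)=\loynes(P)=\infty$. Theorem~\ref{thm:main}(i) applies, and
gives \cite[Theorem 3]{DM} with no restriction on the values of the chain.

(b) \emph{Hidden Markov processes with negative mean, an irreducible hidden
chain on $M$ states and arbitrary emission laws on $[-b,b]$, that have no
such representation with fewer states.} Here $M$ and $b$ are given. Let
$P^k\to P$ weakly within the class. Along a subsequence of any given
subsequence, the transition matrices, stationary vectors and emission laws
converge, and their limits $\Pi$, $\pi$, $\mu_1,\ldots,\mu_M$ represent
$P$. If $\Pi$ were reducible, $P$ would be a mixture of the processes
generated by its closed classes. Being ergodic, $P$ would equal one of
them, contrary to minimality. So $\Pi$ is irreducible, and
$\lambda_P(\theta)$ is the logarithm of the spectral radius of
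$\Pi\,\mathrm{diag}(\mu_ie^{\theta X})$. It follows that
$\lambda_{P^k}\to\lambda_P$. Since $\lambda_P'(0)<0$, \eqref{eq:sign} holds
and Theorem~\ref{thm:main}(ii) applies.

(c) \emph{All processes in $[-b,b]$ with negative mean that satisfy
\eqref{eq:upper} and \eqref{eq:lower} for given $K$, $g$ and $b$.} This
covers $\psi$-mixing processes for which a bound below $1$ is known on a
single mixing coefficient. Bounding the increments in the gaps by $b$ gives
\eqref{eq:mgf} with $K(g+1)e^{2gb\theta}$ in place of $K$, and the proof of
\eqref{eq:sign} is unchanged. On this class $P\mapsto\lambda_P(\theta)$ is
thus a uniform limit of weakly continuous functions, and
Theorem~\ref{thm:main}(ii) applies.

(d) \emph{All $P\in\Psi_K$ with $\loynes(P)<\infty$ and
$E[e^{(\loynes(P)+\eta)X}]\le b$, for given $K$, $b$ and $\eta>0$.} Let
$P^k\to P$ weakly within the class. The proof of Theorem~\ref{thm:tail}
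showed that $\loynes$ is upper semi-continuous on $\Psi_K$. Suppose that
$\loynes(P^k)\to x<\loynes(P)$ along a subsequence, and choose
$x<\theta<\min(\loynes(P),x+\eta)$ and $m$ with $E[e^{\theta S(m)}]<1/K$.
The moment bound and \eqref{eq:upper} make $e^{\theta S(m)}$ uniformly
integrable under these $P^k$ for large $k$. By \eqref{eq:mgf},
$\lambda_{P^k}(\theta)<0$ eventually, which is a contradiction. So
Theorem~\ref{thm:main}(ii) applies. For suitable $\eta$ and $b$ this class
contains the $D/M/1$ queue. A known moment bound therefore removes the
obstruction in Theorem~\ref{thm:tail}(ii).

\medskip
{\bf Further questions.}
We have not determined whether entropy continuity is sufficient on classes
that are not separable, nor what replaces $\tau$ in Theorem~\ref{thm:tail}
when $g>0$. The estimator of that theorem has the smallest possible zero
set, but we make no claim that its rate function is the largest possible
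elsewhere, or that our estimators are cheap to compute. For which classes
can the bound \eqref{eq:bahadur} be attained at all points simultaneously?
Can it be done by a recursive scheme that runs alongside the queue?

\end{document}
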